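# An Interior-Point Algorithm of Nearly Linear Cost for a Class of Boundary Control Problems with Bounds on States and Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic interior-point algorithm is presented for feasible convex quadratic programs that come from the boundary control of a scalar linear elliptic or parabolic equation, with bounds on all controls and all states. The equation is discretized on a cubic grid of width $h$. Its coefficients are bounded and uniformly elliptic, but need not be continuous.

Suppose that space and time together have dimension at most three, and that the grid has $N$ nodes, of which $N_b$ lie on the spatial boundary. The algorithm finds an $\epsilon$-feasible, $\epsilon$-optimal point in $N+N_b^{3/2}$ real arithmetic operations, times a power of $\log(NM/\epsilon)$, where $M$ bounds the data. In dimension three this count uses fast matrix multiplication. The cost is nearly linear in $N$ for stationary problems, for parabolic problems on an interval with $O(h^{-2})$ time steps, and for parabolic problems on a square with $O(h^{-1})$ time steps. No regularization term, Slater point, or strict complementarity is needed.

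**Keywords.** optimal control, boundary control, state constraints, interior-point algorithms, nested dissection, complexity.

**AMS subject classifications.** 49M41, 90C06, 90C20, 90C51

## 1. Introduction

We study the cost of solving

$$
\begin{array}{rl}
\text{minimize} & f(x)=\tfrac12x^THx+g^Tx\\
\text{subject to} & C(x)=Jx-q=0,\\
& a\le x\le b,
\end{array}
\qquad x=\begin{pmatrix}y\\u\end{pmatrix}.
\tag{1}
$$

Here $y$ holds the states, $u$ holds controls acting on the boundary, and $C(x)=0$ is a discretized elliptic or parabolic equation. The objective is convex and couples only nearby grid nodes. Such problems also occur as subproblems in sequential quadratic programming (SQP).

Dennis, Heinkenschloss, and Vicente [10] built trust-region interior-point SQP algorithms around efficient solvers for the linearized state equation. They allowed bounds on $u$, tested the algorithms on a boundary heating problem, and named bounds on $y$ as a next step. State bounds do not fit their reduction well, since each becomes a dense constraint when $y$ is eliminated. We ask whether (1) can nevertheless be solved for about the cost of one solution of the state equation.

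We prove that it can, up to logarithmic factors, for scalar equations on a cubic grid of width $h$ with bounded, uniformly elliptic coefficients, in three cases:

- stationary equations in at most three dimensions;
- parabolic equations in one space dimension with $O(h^{-2})$ time steps;
- parabolic equations in two space dimensions with $O(h^{-1})$ time steps.

The computed point satisfies the bounds exactly, and its residual and its excess over the optimal value are at most $\epsilon$. The state may be observed on any set of nodes, and the cost of the control may be zero. Theorem 6.1 also gives a bound for other dimensions and time steps. Except when the space-time boundary has dimension at most one, the count uses fast matrix multiplication.

The algorithm has three parts. First, we split the grid into blocks that grow with their distance from the boundary. On each block, all feasible states lie very near a space of polylogarithmic dimension. This reduces the number of unknowns from $N$ to about $N_b$, the number of boundary nodes, but it leaves all the inequalities in place. Second, we give each block a barrier with polylogarithmic parameter and a weight that depends on its size. About $\sqrt{N_b}$ steps then suffice, and the average inequality is read only polylogarithmically often. Third, we show that the blocks can be eliminated as if they formed a grid of one dimension less.

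The best earlier bounds that we know are for general classes of linear programs. Dong, Lee, and Ye [12] obtain nearly linear cost when the treewidth is small, which is not the case for our grids. The method of Dong et al. [11] gives $N^{3/2}$ on a square grid and $N^{11/6}$ on a three-dimensional one. Eliminating the states and applying [5] gives $N^{5/3}$ in three dimensions, which is the size of the dense control-to-state matrix. Chen, Peng, and Wang [7] minimize a Laplacian energy under sign constraints in nearly linear time, but their problem has no state equation. Preconditioners for the linear systems in bound-constrained control are studied in [1], [15], [21]. Park [20] analyzes Schwarz methods that apply to distributed control with state bounds. We know of no earlier nearly linear bound for the class treated here.

Several of our tools come from other work. The local approximation argument is that of Bebendorf and Hackbusch [3]; see also [2] and, for parabolic equations, [22]. Concentrating the unknowns of a boundary control problem near the boundary was proposed for smooth coefficients in [4]. The barrier is due to Lee and Sidford [16]. The centering potential and the delayed updates follow [8], [12], [17], [18], and their use with nested dissection [14] follows [11]. Our contribution is the reduction of (1) to a form that these tools can handle, together with the weights and the elimination order that make the total cost nearly linear.

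We count operations in exact real arithmetic, with comparisons and elementary functions at unit cost. Unmarked norms are Euclidean, and distances on grids are taken in the maximum norm. The letter $c$ denotes constants that depend only on the parameters $d$ and $\Lambda$ of Section 2. The symbol $\widetilde O$ hides a factor $c\log^c(NM/\epsilon)$, where $0<\epsilon<1$.

Section 2 lists the assumptions, and Section 3 constructs the reduced problem. The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 treats the linear algebra and proves the main theorem. Section 7 returns to the heating problem, and Section 8 contains conclusions.

## 2. Structure of the problem and general assumptions

Let $m\ge2$, $h=1/m$, and $\Omega=\{0,\dots,m\}^d$. The *nodes* are the pairs $(i,t)\in\Omega\times\{1,\dots,T\}$, and $N$ is their number. There are $N_b$ *boundary nodes*, those with $i\in\partial\Omega$. Every node carries one state $y_i^t$, and every boundary node carries at most one control. Thus $x\in\mathbb R^n$ with $n\le2N$.

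An *element* $E$ is a unit cube of $\Omega$. Let $|v|_E$ be the norm of the values of $v$ at the vertices of $E$, and let $|\nabla v|_E$ be the norm of its differences along the edges. Put
$$[v]_E^2=|\nabla v|_E^2+h^2|v|_E^2 .$$

**A.1** The matrix $H$ is symmetric positive semidefinite and couples only variables whose nodes are at distance at most two. The matrix $J$ has one row per node, involving only variables at distance at most one from that node.

**A.2** At the nodes off the boundary, $C(x)=0$ reads
$$\theta D(y^t-y^{t-1})+L^ty^t=q^t,\qquad y^0=0. \tag{2}$$
Here $\theta\ge0$ and $\Lambda\ge1$ are given, and $D$ is diagonal with entries in $[1,\Lambda]$. For $v$ vanishing on $\partial\Omega$ we have $v^TL^ty=\sum_EL^t_E(y,v)$, with bilinear forms that satisfy, for all $y$ and $v$,
$$|L^t_E(y,v)|\le\Lambda[y]_E[v]_E,\qquad L_E^t(y,y)\ge[y]_E^2-\Lambda h^2|y|_E^2 .$$

**A.3** Problem (1) is feasible, and the entries of $H,J,g,q,a,b$ have absolute value at most $M$, where $M\ge1$.

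Stationary problems have $T=1$ and $\theta=0$. In a parabolic problem $\theta$ is proportional to $h^2/\Delta t$, and the initial value is moved into $q^1$. After scaling, A.2 holds for multilinear finite elements with lumped mass and backward Euler steps. The diffusion tensor may be any bounded, uniformly elliptic, measurable function, and bounded convection and reaction terms are allowed. Mapped grids on bi-Lipschitz images of a cube are therefore included.

The boundary rows have no prescribed form. They may express Dirichlet, Neumann, or Robin conditions, with or without a control. Assumptions A.1–A.3 are in force from now on, and $f_*$ denotes the optimal value.

## 3. Decomposition of the state

### 3.1. The blocks

Fix $\delta\in(0,\frac12)$ and an integer $\kappa\ge2$, which will be chosen large in terms of $d$ and $\Lambda$. Put $k_0=\lceil\log_2(1/\delta)\rceil$ and $R=\kappa k_0$.

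For $\ell$ a power of two, an *$\ell$-cube* is a translate of $\{0,\dots,\ell-1\}^d$ by a vector in $\ell\mathbb Z^d$. Divide $\{1,\dots,T\}$ into consecutive intervals of length
$$\tau=\max\{1,\lceil\theta\ell^2\rceil\},$$
the last of which may be shorter. An *$\ell$-cell* is the product of an $\ell$-cube and one of these intervals.

An $\ell$-cube in $\Omega$ is *admissible* if $\ell\ge2$ and its distance from $\partial\Omega$ is at least $\kappa R\ell$. The *blocks* $B_1,\dots,B_p$ are the cells over the maximal admissible cubes, together with the remaining nodes taken singly. They partition the nodes. If a node has distance $\varrho$ from $\partial\Omega$, the $\ell$-cube containing it is admissible whenever $2\le\ell\le\varrho/(\kappa R+1)$. Hence its block has spatial side
$$\ell\ge\frac{\varrho}{2(\kappa R+1)}. \tag{3}$$

### 3.2. The local spaces

Let $B=I\times\{t_1,\dots,t_2\}$ be a block of side $\ell\ge2$. For $0\le k\le k_0$ define
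$$U_k=\{(i,t):\ \operatorname{dist}(i,I)\le k\kappa\ell,\ \ \max\{1,t_1-k\kappa\tau\}\le t\le t_2\}.$$
These sets are unions of $\ell$-cells. The largest, $U=U_{k_0}$, has at most $cR^{d+1}$ cells and contains no boundary node.

Call $(i,t)\in U$ *inner* if $\operatorname{dist}(i,I)<R\ell$ and $t>t_1-R\tau$, and *outer* otherwise. The equations at inner nodes involve only states in $U$. Let $\Pi$ be the orthogonal projection that averages over each $\ell$-cell of $U$.

**Lemma 3.1.** *Let $\kappa$ be sufficiently large. If $y$ satisfies (2) with $q=0$ at the inner nodes of $U$, then*
$$\|y\|_B\le2\|\Pi y\|_U+\delta\|y\|_U. \tag{4}$$

*Proof.* Fix $k<k_0$. Let $\chi(i)$ equal $1$ for $\operatorname{dist}(i,I)\le(k\kappa+1)\ell$ and $0$ for $\operatorname{dist}(i,I)\ge(k+1)\kappa\ell$. Let $\zeta_t$ equal $0$ for $t\le t_1-(k+1)\kappa\tau$ and $1$ for $t\ge t_1-k\kappa\tau$. Interpolate both linearly. We test (2) with $\zeta_t\chi^2y^t$ and sum over $1\le t\le t_2$.

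Let $\chi_E=\max_E\chi$. On $E$ we have $|\chi^2-\chi_E^2|\le4\chi_E/(\kappa\ell)$, and admissibility gives $h\le1/(\kappa\ell)$. By A.2 and Young's inequality,
$$L^t_E(y^t,\chi^2y^t)\ge\tfrac12\chi_E^2[y^t]_E^2-c(\kappa\ell)^{-2}|y^t|_E^2 .$$
For the time differences we use
$$(y^t-y^{t-1})^TD\chi^2y^t\ge\tfrac12\big(\|D^{1/2}\chi y^t\|^2-\|D^{1/2}\chi y^{t-1}\|^2\big).$$
Summation by parts shows that their total contribution is at least $-c\theta(\kappa\tau)^{-1}\|y\|^2_{U_{k+1}}$. Since $\theta/\tau\le\ell^{-2}$, we obtain
$$\sum_{t,E}\zeta_t\chi_E^2[y^t]_E^2\le\frac{c}{\kappa\ell^2}\|y\|^2_{U_{k+1}}. \tag{5}$$

Now take a cell $I'\times Z$ in $U_k$. Let $I''$ consist of the points within distance $\ell$ of $I'$, and put $\mathcal E_t=\sum_{E\subset I''}[y^t]_E^2$. Let $\psi$ be the multiple of $\max\{0,1-\operatorname{dist}(\cdot,I')/\ell\}$ with $\sum_iD_{ii}\psi_i=1$, and put $\bar y^t=\psi^TDy^t$. We have $0\le\psi\le\ell^{-d}$ and $\sum_E[\psi]_E^2\le c\ell^{-d-2}$. The discrete Poincaré inequality on $I''$, and (2) tested with $\psi$, give
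$$\sum_{i\in I'}(y_i^t-\bar y^t)^2\le c\ell^2\mathcal E_t,\qquad \theta|\bar y^t-\bar y^{t-1}|\le c\ell^{-d/2-1}\mathcal E_t^{1/2}.$$
If $Z$ has more than one point, then $\tau\le2\theta\ell^2$. For $t'\in Z$ the Cauchy–Schwarz inequality therefore yields
$$\ell^d\sum_{t\in Z}(\bar y^t-\bar y^{t'})^2\le c\frac{\tau^2}{\theta^2\ell^2}\sum_{t\in Z}\mathcal E_t\le c\ell^2\sum_{t\in Z}\mathcal E_t .$$
If $Z$ has one point, the left side vanishes. In both cases $\|y-\Pi y\|^2_{I'\times Z}\le c\ell^2\sum_{t\in Z}\mathcal E_t$.

The sets $I''\times Z$ have bounded overlap, and $\chi=\zeta=1$ on them. Summing over the cells and using (5), we get
$$\|y-\Pi y\|_{U_k}^2\le(c/\kappa)\|y\|^2_{U_{k+1}}.$$
For $\kappa\ge4c$ this implies $\|y\|_{U_k}\le\|\Pi y\|_U+\frac12\|y\|_{U_{k+1}}$. Iteration over $k$ proves (4). □

Let $x^{\mathsf c}=(a+b)/2$. A subscript $j$ on a vector denotes its part in $B_j$, and $n_j$ is the number of variables in that block.

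**Lemma 3.2.** *In $cN\log^c(NM/\delta)$ operations one can compute matrices $V_j\in\mathbb R^{n_j\times r_j}$ with orthonormal columns and $1\le r_j\le cR^{d+1}$, such that every feasible point $x$ of (1) satisfies*
$$\min_{z_j}\|x_j-x_j^{\mathsf c}-V_jz_j\|\le\delta(NM)^c,\qquad j=1,\dots,p.$$

*Proof.* For a single node let $V_j$ be the identity. For any other block, consider (2) at the inner nodes of $U$ with prescribed outer values.

The spatial side of $U$ is at most $3R\ell\le2m/\kappa$. For $v$ supported in its spatial interior, the Friedrichs inequality gives $h^2\sum_E|v|_E^2\le c\kappa^{-2}\sum_E|\nabla v|_E^2$. Hence $v^TL^tv\ge\frac12\sum_E|\nabla v|_E^2$ when $\kappa$ is large.

Let $\Delta$ be the positive definite Dirichlet Laplacian of this cube. The local matrix $\theta D+L^t$ is bounded and coercive in the norm defined by $\theta+\Delta$, with constants depending only on $d$ and $\Lambda$. Damped Richardson iteration preconditioned by $\theta+\Delta$ thus contracts at a uniform rate. The preconditioner has condition number at most $cm^2$ and is inverted by fast sine transforms.

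Moreover, $\|(\theta D+L^t)^{-1}\|\le cm^2$, and $(\theta D+L^t)^{-1}\theta D$ is nonexpansive in the norm defined by $D$. The same statements hold with $L^t$ transposed. Let $S$ map the outer values to the solution on $U$ with $q=0$. It follows that $\|S\|\le N^c$. By marching forward or backward in time, we can apply $S$ or $S^T$ to a unit vector, with error at most $\delta$, in $c|U|\log^2(NM/\delta)$ operations. At the same cost we can approximate within $\delta$ the solution $y^q$ with right side $q$ and zero outer values.

Apply $S^T$ in this way to the normalized indicator of each cell of $U$. Let $w_1,\dots,w_r$ be an orthonormal basis of the span of the results. Let the columns of $V_j$ span the restrictions to $B_j$ of the computed vectors $Sw_1,\dots,Sw_r$ and $y^q$, of $x^{\mathsf c}$, and of the constant vector.

For a feasible $x$, write $y|_U=y^q+S(v'+v'')$, where $v'$ lies in the span of the $w_i$ and $v''$ is orthogonal to it. Both have norm at most $M\sqrt N$. The restriction of $Sv'$ is within $\delta\sqrt N\|v'\|$ of the range of $V_j$. Since $v''$ is orthogonal to the computed adjoint vectors, $\|\Pi Sv''\|\le\delta\sqrt N\|v''\|$. Lemma 3.1 then gives
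$$\|Sv''\|_{B_j}\le\delta(2\sqrt N+\|S\|)\|v''\|.$$
This proves the error bound. The cost bound follows because each block needs $cR^{d+1}$ solves and the sizes of the sets $U$ add up to at most $cR^{d+1}N$. □

### 3.3. The reduced problem

Put $V=\operatorname{diag}(V_j)$. For $\rho,\delta_1>0$ consider
$$
\begin{array}{rl}
\text{minimize}&F(z)=f(x^{\mathsf c}+Vz)+\rho\|C(x^{\mathsf c}+Vz)\|^2\\
\text{subject to}&z_j\in K_j=\{z_j:\ |V_jz_j|\le\frac12(b_j-a_j)+\delta_1\},\quad j=1,\dots,p,
\end{array}
\tag{6}
$$
with componentwise inequalities. Each $K_j$ is a bounded polytope that is symmetric about the origin and contains it in its interior. We write $G=\nabla^2F$. Since $H$ and $J^TJ$ have $O(N)$ nonzero entries, $G$ and $\nabla F(0)$ can be assembled within the cost of Lemma 3.2.

**Lemma 3.3.** *The numbers $\rho,1/\delta_1,1/\delta\le(NM/\epsilon)^c$ can be chosen so that the following holds. If $z$ is feasible for (6) and its value is within $\epsilon/3$ of the optimum, then the projection $x$ of $x^{\mathsf c}+Vz$ onto $[a,b]$ satisfies*
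$$a\le x\le b,\qquad\|C(x)\|\le\epsilon,\qquad f(x)\le f_*+\epsilon. \tag{7}$$

*Proof.* Let $f_0=(NM)^c$ bound $|f|$ on $[a,b]$, and put $\rho=(2f_0+1)/\epsilon^2$. Let $f_1=(NM/\epsilon)^c$ be a Lipschitz constant of $f+\rho\|C\|^2$ on $[a-1,b+1]$, and put $\delta_1=\epsilon/(3f_1\sqrt n)$.

By Lemma 3.2 we can choose $\delta$ so that some $x^{\mathsf c}+V\hat z$ is within $\delta_1$ of a solution of (1). Then $\hat z$ is feasible for (6) and $F(\hat z)\le f_*+\epsilon/3$. The projection moves $x^{\mathsf c}+Vz$ by at most $\delta_1\sqrt n$. Therefore $f(x)+\rho\|C(x)\|^2\le f_*+\epsilon$, which implies (7). □

We fix these parameters. Then $R$ and all the $r_j$ are $\widetilde O(1)$.

## 4. Outline of the algorithm

For a $\nu$-self-concordant barrier $\phi$ on $K$, write $\|s\|_z^2=s^T\nabla^2\phi(z)s$, and let $\|\cdot\|_z^*$ be the dual norm. We need some standard facts [19, Chapter 4]. If $\|s\|_z<1$, then $z+s$ is interior and
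$$(1-\|s\|_z)^2\nabla^2\phi(z)\preceq\nabla^2\phi(z+s)\preceq(1-\|s\|_z)^{-2}\nabla^2\phi(z). \tag{8}$$
For interior points $z,z+s$ and any $z'\in K$,
$$
(\nabla\phi(z+s)-\nabla\phi(z))^Ts\ge\frac{\|s\|_z^2}{1+\|s\|_z},\quad
\nabla\phi(z)^T(z'-z)\le\nu,\quad\|\nabla\phi(z)\|_z^*\le\sqrt\nu. \tag{9}
$$

The parameter of the logarithmic barrier on $K_j$ can be of order $n_j$, which is too large. We use instead the following results of Lee and Sidford [16] and of Fazel et al. [13].

**Proposition 4.1.** *Let $K=\{z\in\mathbb R^r:1+v_i^Tz\ge0,\ i=1,\dots,\bar n\}$ be bounded, with all $v_i\ne0$, and put $\alpha=\max\{4,\lceil\ln\bar n\rceil\}$. For interior $z$, let $Y$ have rows $v_i^T/(1+v_i^Tz)$. Let $w$ be its vector of $\ell_\alpha$ Lewis weights, that is, the unique positive vector equal to the leverage scores of $\operatorname{diag}(w)^{1/2-1/\alpha}Y$.*

*(i) ([16]) For an explicit number $1\le\vartheta=O(\alpha^5)$ there is a $\vartheta r$-self-concordant barrier $\phi$ on $K$ with*
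$$\nabla\phi(z)=-\vartheta Y^Tw,\qquad \vartheta Y^T\operatorname{diag}(w)Y\preceq\nabla^2\phi(z)\preceq(\alpha+1)\vartheta Y^T\operatorname{diag}(w)Y.$$

*(ii) ([13]) The vector $w$ can be computed deterministically, with componentwise relative error $\xi$, in $\bar n\cdot\operatorname{poly}(r,\log(\bar n/\xi))$ operations.*

Let $\phi_j$ be this barrier for $K_j$, after vacuous inequalities are dropped. Let $\nu=\widetilde O(1)$ be the largest of the parameters. The inequalities of $K_j$ come in opposite pairs, which have equal weights at the origin, so $\nabla\phi_j(0)=0$.

**Lemma 4.1.** *Given an interior point $\bar z_j$ and $\eta\in(0,\frac12)$, one can compute a vector $\bar g_j$ and a symmetric matrix $\bar H_j$ with*
$$\|\bar g_j-\nabla\phi_j(\bar z_j)\|^*_{\bar z_j}\le\eta,\qquad(1-\eta)\nabla^2\phi_j(\bar z_j)\preceq\bar H_j\preceq(1+\eta)\nabla^2\phi_j(\bar z_j) \tag{10}$$
*in $n_j\cdot\operatorname{poly}(r_j,\log(n_j/\eta))$ operations.*

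*Proof.* The Lewis weights add up to $r_j$. By Proposition 4.1(i), weights with relative error $\xi^2$ therefore give the gradient with error at most $\xi^2\sqrt{\vartheta r_j}$ in the dual local norm. They also give a matrix $H_0$ with $\frac12H_0\preceq\nabla^2\phi_j(\bar z_j)\preceq2(\alpha+1)H_0$.

In coordinates where $H_0$ is the identity, take forward differences of the computed gradient with increment $\xi$, and symmetrize. By (8) the resulting matrix has error at most $\xi\operatorname{poly}(r_j,\alpha)$. It suffices to take $\xi=\eta/\operatorname{poly}(r_j,\alpha)$. □

To *refresh* block $j$ means to set $\bar z_j=z_j$ and compute $\bar g_j,\bar H_j$ satisfying (10). The algorithm reads the inequalities of a block only when it refreshes it.

With a sufficiently small absolute constant $c_0>0$, set
$$\omega_j=1+\frac{pn_j}{n},\qquad\lambda=32\ln(16p),\qquad\eta=\frac{c_0}{\lambda}.$$
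The weights satisfy
$$\omega_j\ge1,\qquad\sum_j\omega_j=2p,\qquad\sum_j\frac{n_j^2}{\omega_j}\le\frac{n^2}{p}. \tag{11}$$
The second relation will bound the number of steps, and the third will bound the cost of refreshing. For $\pi\in\mathbb R^p$ write $\|\pi\|_\omega^2=\sum_j\omega_j\pi_j^2$.

**Algorithm 4.1 (Weighted block interior-point algorithm).**

**1** Set $z=0$, $k=0$, and $\mu=(NM/\epsilon)^c$ with $c$ sufficiently large. Refresh all blocks.

**2** While $8p\nu\mu>\epsilon/3$ do

- **2.1** For each $j$ compute
$$\bar e_j=\frac{\nabla_jF(z)}{\mu\omega_j}+\bar g_j,\qquad\bar\gamma_j=(\bar e_j^T\bar H_j^{-1}\bar e_j)^{1/2}.$$
Set $\pi_j=\exp(\lambda\bar\gamma_j)$ if $\bar\gamma_j\ge1/\lambda$, and $\pi_j=0$ otherwise.
- **2.2** If $\|\pi\|_\omega<3\sqrt{2p}$, replace $\mu$ by $\mu/(1+\eta/\sqrt\nu)$ and return to 2.
- **2.3** Set $\beta_j=\eta\pi_j/\|\pi\|_\omega$ and $\Delta e_j=-\beta_j\bar e_j/\bar\gamma_j$, with $\Delta e_j=0$ if $\pi_j=0$. Solve
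$$As=(\omega_j\Delta e_j)_{j=1}^p,\qquad A=G/\mu+\operatorname{diag}(\omega_j\bar H_j).$$
- **2.4** Replace $z$ by $z+s$ and $k$ by $k+1$. Record $\sigma_{j,k}=(s_j^T\bar H_js_j)^{1/2}$.
- **2.5** Refresh each block $j$ for which there is an integer $l\ge0$ such that $2^l$ divides $k$ and
$$\sum_{k-2^l<k'\le k}\sigma_{j,k'}\ge\frac{\eta}{4(l+1)^2}. \tag{12}$$

**3** Return the projection of $x^{\mathsf c}+Vz$ onto $[a,b]$.

We call an execution of 2.3–2.5 a *step*. Multiplying the system in 2.3 by $s^T$, and using $G\succeq0$ and $\|\beta\|_\omega=\eta$, we find
$$\sum_j\omega_j\sigma_{j,k}^2\le\eta^2. \tag{13}$$

The steps taken since block $j$ was last refreshed split into dyadic intervals, at most two of each length. None of these intervals satisfied (12). Since $\sum_{l\ge0}(l+1)^{-2}<2$, whenever 2.1 is reached we have
$$(z_j-\bar z_j)^T\bar H_j(z_j-\bar z_j)\le\eta^2. \tag{14}$$
By (8), (10), (13), and (14), all iterates are interior.

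## 5. Convergence theory

Define the exact residuals and the potential by
$$e_j=\frac{\nabla_jF(z)}{\mu\omega_j}+\nabla\phi_j(z_j),\qquad\gamma_j=\|e_j\|_{z_j}^*,\qquad\Phi=\sum_j\omega_j\exp(\lambda\gamma_j).$$
If $\Phi\le16p$, then $\gamma_j\le1/32$ for every $j$.

**Lemma 5.1.** *Suppose that $\Phi\le16p$ when 2.1 is reached. If a step follows, it decreases $\Phi$ by at least $0.3c_0\sqrt{2p}$. If $\mu$ is reduced instead, then $\Phi\le16p$ afterwards.*

*Proof.* The constants in $O(\eta)$ below are absolute. From (8), (10), and (14),
$$\|e_j-\bar e_j\|_{z_j}^*=O(\eta),\qquad|\gamma_j-\bar\gamma_j|=O(\eta).$$
Since $\lambda\eta=c_0$ is small, it follows that
$$0.9\pi_j\le\exp(\lambda\gamma_j)\le1.1\pi_j+3. \tag{15}$$

Consider a step, and write $\sigma_j$ for $\sigma_{j,k}$. If $\pi_j>0$, then $\beta_j\le\eta\le c_0\bar\gamma_j$ and
$$e_j+\Delta e_j=\Big(1-\frac{\beta_j}{\bar\gamma_j}\Big)e_j+\frac{\beta_j}{\bar\gamma_j}(e_j-\bar e_j).$$
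Hence $\|e_j+\Delta e_j\|^*_{z_j}\le\gamma_j-\beta_j/2$. This inequality also holds if $\pi_j=0$.

The new residual is
$$e_j^+=e_j+\Delta e_j+\big(\nabla\phi_j(z_j+s_j)-\nabla\phi_j(z_j)-\bar H_js_j\big).$$
Along the step the Hessian of $\phi_j$ is within a factor $1+O(\eta)$ of $\bar H_j$, so the last term has dual norm $O(\eta)\sigma_j$. Using (8) to pass to the norm at the new point, we get
$$\gamma_j^+\le(1+2\sigma_j)\big(\gamma_j-\beta_j/2+O(\eta)\sigma_j\big)\le\gamma_j-\frac{\beta_j}2+\frac{\sigma_j}8 .$$
Because $\lambda\beta_j$ and $\lambda\sigma_j$ are at most $c_0$,
$$\exp(\lambda\gamma_j^+)-\exp(\lambda\gamma_j)\le\lambda\exp(\lambda\gamma_j)\,(\sigma_j/7-0.45\beta_j).$$
Multiply by $\omega_j$ and add. By (13), (15), the Cauchy–Schwarz inequality, and $\|\pi\|_\omega\ge3\sqrt{2p}$,
$$\Phi^+-\Phi\le\lambda\eta\Big(\frac{1.1\|\pi\|_\omega+3\sqrt{2p}}7-0.4\|\pi\|_\omega\Big)\le-0.1c_0\|\pi\|_\omega\le-0.3c_0\sqrt{2p}.$$

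If $\mu$ is reduced, then (15) and the test in 2.2 give $\Phi\le12.6p$ before the reduction. The new residual is $e_j+(\eta/\sqrt\nu)(e_j-\nabla\phi_j(z_j))$. By (9) its norm is at most $\gamma_j+2\eta$. Thus $\Phi^+\le12.6p\exp(2c_0)\le16p$. □

**Lemma 5.2.** *Algorithm 4.1 stops after $\widetilde O(1)$ reductions of $\mu$ and $k_*=\widetilde O(\sqrt p)$ steps. Its output satisfies (7).*

*Proof.* The unit ball of $\|\cdot\|_0$ lies in $K_j$, which has radius at most $(M+1)\sqrt n$. Hence $\|\nabla_jF(0)\|_0^*\le(NM/\epsilon)^c$. Since $\nabla\phi_j(0)=0$, the initial $\mu$ can be chosen to make every $\gamma_j\le1/\lambda$, and then $\Phi\le16p$.

By Lemma 5.1 this bound persists, and $O(\sqrt p)$ steps are taken for each value of $\mu$. The number of values is $c(\sqrt\nu/\eta)\log(NM/\epsilon)=\widetilde O(1)$ at most.

Let $z$ be the last iterate and let $z+s$ solve (6). The first two inequalities in (9), applied with the midpoint $z_j+s_j/2$, give
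$$2\nu\ge\nabla\phi_j(z_j+s_j/2)^Ts_j\ge\nabla\phi_j(z_j)^Ts_j+\|s_j\|_{z_j}-2 .$$
Since $F$ is convex and $\gamma_j\le1$,
$$F(z)-F(z+s)\le\mu\sum_j\omega_j\big(\nabla\phi_j(z_j)-e_j\big)^Ts_j\le2p\mu(2\nu+2)\le8p\nu\mu\le\epsilon/3 .$$
Lemma 3.3 completes the proof. □

**Lemma 5.3.** *Let $\mathcal R_k$ be the set of blocks refreshed in step $k$. Then*
$$\sum_{k}\sum_{j\in\mathcal R_k}n_j=\widetilde O(N),\qquad\sum_k|\mathcal R_k|^{1/2}=\widetilde O(\sqrt p).$$

*Proof.* Only the values $l\le\log_2k_*$ occur in (12), and we may treat them separately. Fix $l$.

By (11) and (13), every step satisfies $\sum_jn_j\sigma_{j,k}\le\eta n/\sqrt p$. The intervals tested for this $l$ are disjoint, so they contribute at most
$$\frac{4(l+1)^2}{\eta}\sum_{k,j}n_j\sigma_{j,k}\le4(l+1)^2\frac{k_*n}{\sqrt p}=\widetilde O(N)$$
to the first sum.

The left sides of (12), for $j=1,\dots,p$, form a vector of norm at most $2^l\eta$. Hence at most $16(l+1)^44^l$ blocks satisfy (12) in one step. The test is made at most $k_*/2^l$ times, so it contributes at most $4(l+1)^2k_*$ to the second sum. □

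## 6. Computation of the steps

Let $d_*=\max\{2,d-1\}$ if $T=1$, and $d_*=\max\{2,d\}$ if $T>1$. Thus $d_*=2$ when space and time together have dimension at most three.

### 6.1. The elimination order

For a node $(i,t)$, let $\xi_1\le\dots\le\xi_d$ be the numbers $\min\{i_l,m-i_l\}$ in increasing order. Then $\xi_1$ is the distance of $i$ from $\partial\Omega$. The map
$$\varpi(i,t)=(\xi_2,\dots,\xi_d,t)$$
does not increase distances. Its values lie in the box $\Gamma=\{0,\dots,\lfloor m/2\rfloor\}^{d-1}\times\{1,\dots,T\}$, and $|\Gamma|\le N_b$.

The *shadow* $\Gamma_j$ is the image under $\varpi$ of the nodes within distance one of $B_j$. It is connected when points at distance one are regarded as adjacent. By A.1, two blocks coupled by $A$ have intersecting shadows.

**Lemma 6.1.** *Each point of $\Gamma$ belongs to $\widetilde O(1)$ shadows. In particular, $p=\widetilde O(N_b)$.*

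*Proof.* A fiber of $\varpi$ is a union of at most $2^dd!$ segments, each parametrized by $\xi_1$. The part of a segment with $\xi_1\le1$ is within distance one of at most $c$ blocks.

Consider the part with $2^l\le\xi_1<2^{l+1}$, where $l\ge1$. The nodes within distance one of it lie on at most three time levels and in a spatial cube of side $c2^l$. By (3), their blocks have side at least $2^l/(cR)$. On each time level these blocks are disjoint dyadic cubes, so there are at most $cR^d$ of them. Summing over $l$ gives $cR^d\log m$. □

We dissect $\Gamma$ recursively. From a nonempty box $Q$ remove a middle layer $\Sigma_Q$ perpendicular to a longest side. The nonempty parts that remain are the children of $Q$. This gives a tree of depth $O(\log N)$.

Assign block $j$ to the first box $Q$, descending from the root, for which $\Gamma_j$ meets $\Sigma_Q$. A connected subset of $Q$ that misses $\Sigma_Q$ lies in one child, so this box is well defined and contains $\Gamma_j$. The *front* of $Q$ consists of the blocks assigned to $Q$ and those blocks assigned to its proper ancestors whose shadows meet $Q$. Let $n_Q$ be the number of components of $z$ in the front. The shadows and fronts can be listed in $\widetilde O(N)$ operations.

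**Lemma 6.2.** $\sum_Qn_Q^2=\widetilde O\big(N_b^{2-2/d_*}\big)$.

*Proof.* Let $\partial Q$ be the set of points of $\Gamma\setminus Q$ adjacent to $Q$. By connectedness, the shadow of every block in the front meets $\Sigma_Q\cup\partial Q$.

Let $\ell_Q\ge|Q|^{1/d_*}$ be the number of points on a longest side of $Q$. Then $|\Sigma_Q|=|Q|/\ell_Q$. The set $\partial Q$ lies in layers next to faces perpendicular to directions that were cut earlier. Such a direction was a longest one when it was last cut, so $Q$ has at least $\ell_Q/4$ points along it. Hence $|\partial Q|\le c|Q|/\ell_Q$.

Lemma 6.1 now gives $n_Q=\widetilde O(|Q|^{1-1/d_*})$. The boxes at each depth are disjoint and $2-2/d_*\ge1$, so the claim follows by summing over the depths. □

### 6.2. Updating the factorization

Two coupled blocks are assigned to nested boxes, and both belong to the front of the smaller box. Also, the blocks in the front of $Q$ that are not assigned to $Q$ belong to the front of its parent. We can therefore carry out block elimination on $A$ from the leaves to the root.

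At $Q$ we form a matrix $A_Q$ indexed by the front. It contains the entries of $A$ whose row or column is assigned to $Q$, plus the Schur complements received from the children. Partition it so that the variables assigned to $Q$ come first. We store $A_Q$ and $A_{11}^{-1}$, and pass $A_{22}-A_{21}A_{11}^{-1}A_{12}$ to the parent. Every pivot $A_{11}$ is positive definite because $A$ is.

Matrices of order $r$ can be multiplied and inverted in $O(r^{5/2})$ operations [6], [9]. Thus the factorization costs $O(\sum_Qn_Q^{5/2})$. A solve with $A$, or a product with $G$, costs $O(\sum_Qn_Q^2)$.

**Lemma 6.3.** *Suppose that diagonal blocks of $A$ of total order $r$ are changed, and that $A$ remains positive definite. Then the factorization can be updated in $O(r^{1/2}\sum_Qn_Q^2)$ operations.*

*Proof.* Proceed from the leaves. Suppose that the change in $A_Q$ is given as $P\widetilde P^T$, with the rows of both factors partitioned like those of $A_Q$. The Woodbury formula updates $A_{11}^{-1}$, and the Schur complement changes by
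$$(P_2-A_{21}A_{11}^{-1}P_1)\,(I+\widetilde P_1^TA_{11}^{-1}P_1)^{-1}\,(\widetilde P_2^T-\widetilde P_1^TA_{11}^{-1}A_{12}).$$
The middle inverse exists because the old and new pivots are nonsingular.

This change is passed to the parent in factored form, with the same number of columns. If that number exceeds the order of the Schur complement, we multiply out and use the identity as the second factor. The change at $Q$ combines those of at most two children with the changes in its own blocks. By induction, its factors have $r_Q\le\min\{r,3n_Q\}$ columns. Splitting all matrices into squares of order $r_Q$ shows that the work at $Q$ is $O(n_Q^2r_Q^{1/2})$. □

We can now state the main result.

**Theorem 6.1.** *Let A.1–A.3 hold, and let $0<\epsilon<1$. A point $x$ with*
$$a\le x\le b,\qquad\|C(x)\|\le\epsilon,\qquad f(x)\le f_*+\epsilon$$
*can be computed deterministically in*
$$\widetilde O\big(N+N_b^{5/2-2/d_*}\big)$$
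*real arithmetic operations. In particular, the cost is $\widetilde O(N)$ in each of the following cases:*

1. *$T=1$ and $d\le3$;*
2. *$d=1$ and $T=O(m^2)$;*
3. *$d=2$ and $T=O(m)$.*

*Proof.* By Lemma 5.2, Algorithm 4.1 returns such a point. Constructing (6), the initial refresh, and the final projection cost $\widetilde O(N)$. By Lemmas 4.1 and 5.3, all later refreshes also cost $\widetilde O(N)$.

Put $W=\sum_Qn_Q^2\ge p$. Apart from refreshing and factorizing, each of the $\widetilde O(\sqrt p)$ passes through the loop costs $\widetilde O(W)$. We factorize $A$ anew for each of the $\widetilde O(1)$ values of $\mu$. Since $n_Q=\widetilde O(p)$, this costs $\widetilde O(\sqrt p\,W)$. After a step we update the factorization. By Lemmas 5.3 and 6.3, these updates cost
$$\widetilde O\Big(W\sum_k|\mathcal R_k|^{1/2}\Big)=\widetilde O(\sqrt p\,W).$$
Lemmas 6.1 and 6.2 give $\sqrt p\,W=\widetilde O(N_b^{5/2-2/d_*})$.

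Finally, $N_b\le cm^{d-1}T$ and $N\ge m^dT$. In the three listed cases $d_*=2$ and $N_b^{3/2}=O(N)$. □

**Remark 6.1.** Suppose that the state Jacobian $C_y$ is nonsingular and that $\|C_y^{-1}\|$ is bounded by a known fixed power of $NM$. The exact state belonging to the computed control differs from $y$ by at most $\|C_y^{-1}\|\,\|C(x)\|$. After dividing $\epsilon$ by a power of $NM$, we obtain at the same cost a control whose exact state violates the state bounds by at most $\epsilon$ and has objective value at most $f_*+\epsilon$.

**Remark 6.2.** If $\Gamma$ is at most one-dimensional, every $n_Q$ is $\widetilde O(1)$, and ordinary matrix multiplication suffices. In general, ordinary multiplication changes the work at $Q$ in Lemma 6.3 to $O(n_Q^2r_Q)=O(n_Q^{5/2}r^{1/2})$. For $d_*=2$ the total then becomes $\widetilde O(N+N_b^{7/4})$, which is $\widetilde O(N^{7/6})$ for stationary problems in three dimensions.

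## 7. Example

The test problem of [10] is a nonlinear heat equation on an interval. A Robin control acts at one end, and the temperature is observed at the other. Suppose that the heat capacity is positive, and take as the state $y$ the enthalpy, which is its antiderivative with respect to temperature. Temperature bounds become bounds on $y$, and the equation takes the form
$$\partial_ty-\partial_x(k(y)\partial_xy)=q.$$

In place of the discretization in [10], use backward Euler steps and the flux $k(\frac12(y_i+y_{i+1}))(y_{i+1}-y_i)/h$. Linearization at an iterate $\hat y$ gives (2) with
$$L_E^t(y,v)=\Big(k_E(y_{i+1}-y_i)+\tfrac12k_E'(\hat y^t_{i+1}-\hat y^t_i)(y_i+y_{i+1})\Big)(v_{i+1}-v_i).$$
Here $k_E$ and $k_E'$ are the values of $k$ and $k'$ at $\frac12(\hat y_i^t+\hat y^t_{i+1})$. Assume that $k_E\ge k_{\min}>0$, and that $k_E$, $|k_E'|$, and $|\hat y^t_{i+1}-\hat y^t_i|/h$ are uniformly bounded. By Young's inequality, A.2 holds after multiplication by $2/k_{\min}$.

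Use a box as the trust region, and let $s^{\mathsf n}$ be a quasi-normal step that respects this box and the bounds. The tangential subproblem minimizes the Gauss–Newton model subject to $Js=Js^{\mathsf n}$, the trust region, and the bounds on states and controls. It has the form (1), and $s^{\mathsf n}$ is feasible for it. If $T=O(m^2)$, Theorem 6.1 solves it to accuracy $\epsilon$ in $\widetilde O(N)$ operations, however small the regularization parameter is. This bounds the cost of one subproblem. It says nothing about the number of SQP iterations.

## 8. Conclusions

We have shown that convex quadratic boundary control problems satisfying A.1–A.3, with bounds on both states and controls, can be solved at nearly linear cost in the three cases of Theorem 6.1. Up to logarithmic factors, this is the cost of reading the data or of solving the state equation once. The bound does not depend on the smoothness of the coefficients, on regularization, or on the active set.

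The result is an operation count. The powers of the logarithm are high, rounding errors have not been analyzed, and the algorithm has not been implemented. For parabolic equations in three space dimensions with $T=m$, the theorem gives $\widetilde O(N^{11/8})$. We do not know whether nearly linear cost is possible in that case.
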